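# Which Spline Projections onto the Wasserstein Space are Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected methods for distributional data replace the output of a linear model by the closest monotone spline in $L_2$. Without the spline approximation, this step is nonexpansive for every Wasserstein metric $W_p$. We determine for which splines this stability survives up to a constant. For $C^r$ splines of degree $d$ on $n$ equal cells, the $L_p$ Lipschitz constant of the projection is bounded if $r=0$, or if $r=1$ and $d$ is even. In every other case it has exact order $n^{|1/2-1/p|}$, the largest possible for a convex set of splines. On arbitrary knots, a bound valid for all $p$ and all knot sequences exists if and only if $d\le 2$. In every degree, stability is recovered by requiring the B-spline coefficients, rather than the spline, to be monotone.

## 1 Introduction

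A probability measure on the real line can be represented by its quantile function, which turns the $p$-Wasserstein distance into the $L_p([0,1])$ distance. Linear methods applied to quantile functions may return functions that are not monotone. Pegoraro and Beraha (2022) correct such outputs by metric projection, computed on the cone of nondecreasing quadratic splines with equispaced knots. They choose degree two because monotonicity then becomes a linear constraint on the coefficients.

The exact projection onto nondecreasing functions is defined through $L_2$, yet it is nonexpansive in every $L_p$ (see Robertson et al., 1988). It therefore never magnifies an error in $W_1$, or in the worst quantile. The spline version is nonexpansive in $L_2$ by construction, but this says little about the other norms. We ask whether it remains stable in all of them as the knots are refined, and whether degree two matters for anything besides computation.

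### 1.1 Previous work on spline projections

Without constraints, degree and smoothness play no role. The orthogonal projection onto splines is bounded in $L_\infty$ on quasi-uniform meshes (Douglas et al., 1975). Shadrin (2001) proved de Boor's conjecture that the bound holds for all knots, and von Golitschek (2014) shortened the proof.

The closest results with constraints are those of Lebair and Shen (2015, 2018). They prove a uniform sup-norm Lipschitz property for least squares splines of order $m$ whose $(m-1)$-th derivative is nondecreasing. There, an active constraint deletes a knot, so that Shadrin's theorem can be applied. For monotonicity, this covers piecewise constant splines. For smooth monotone splines the active constraints do not produce spline spaces, and from degree three on the cone is not even polyhedral.

Monotone splines of higher degree are widely used (Fritsch and Carlson, 1980; Meyer, 2008; Papp and Alizadeh, 2014; Das and Ghosal, 2017). We are not aware of an earlier instability result for their metric projection.

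### 1.2 Our contribution and outline

We classify all degrees $d$ and smoothness orders $0\le r<d$. The table reports the Lipschitz constant of the projection onto nondecreasing splines.

| Splines | $n$ equal cells, any $p$ | Arbitrary knots, $p=1,\infty$ |
|---|---|---|
| $d\le2$ | bounded | bounded |
| $d\ge3$, $r=0$ | bounded | unbounded |
| $d\ge4$ even, $r=1$ | bounded | unbounded |
| all others | order $n^{\lvert 1/2-1/p\rvert}$ | unbounded |

Thus the quadratic splines of Pegoraro and Beraha have the highest degree for which stability does not depend on the knots. The usual $C^1$ and $C^2$ cubics are unstable even on equispaced knots. We also show that the cone of splines with nondecreasing coefficients is stable in every degree and on all knots.

Section 2 fixes notation and relates Lipschitz constants to the faces of the cone. Section 3 treats equispaced knots and Section 4 arbitrary ones. Section 5 discusses limitations. All proofs are in the Appendix.

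## 2 Preliminaries

### 2.1 Two cones of monotone splines

Partition $[0,1]$ into $n$ cells and fix $0\le r\le d-1$. Let $\mathcal S$ be the space of $C^r$ functions that are polynomials of degree at most $d$ on each cell. Its B-spline basis $N_1,\dots,N_J$ sums to one. The knots $t_j$ have multiplicity $d+1$ at the endpoints and $d-r$ inside. Define

$$\mathcal S^\uparrow=\{s\in\mathcal S: s\text{ is nondecreasing}\},\qquad \mathcal B^\uparrow=\Big\{\sum_j a_jN_j: a_1\le\dots\le a_J\Big\}.$$

Then $\mathcal B^\uparrow\subseteq\mathcal S^\uparrow$, with equality for $d\le2$. Elements of both cones are quantile functions, and their $L_p$ distance is the $W_p$ distance of the corresponding measures.

For a closed convex cone $K\subset\mathcal S$, let $\Pi_K$ be the metric projection in $L_2$, and set

$$\mathrm{Lip}_p(K)=\sup_{f\ne g\in L_\infty}\frac{\|\Pi_Kf-\Pi_Kg\|_p}{\|f-g\|_p},\qquad 1\le p\le\infty .$$

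For a subspace $F$, the orthogonal projection is $P_F$ and its $L_p$ operator norm is $\|P_F\|_p$. Self-adjointness and the Riesz–Thorin theorem give

$$\|P_F\|_1=\|P_F\|_\infty,\qquad \|P_F\|_p\le\|P_F\|_\infty^{|1-2/p|}.\tag{1}$$

The letters $c,C$ denote positive constants depending only on $d$.

### 2.2 Total positivity

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. An ordered list of functions is TN if its collocation matrices at increasing points, other than knots, are TN. We use the following facts (de Boor, 2001; Pinkus, 2010).

- **(F1)** B-splines are TN and locally linearly independent.
- **(F2)** (Karlin–Ziegler.) Let $Q_1,\dots,Q_m$ be consecutive B-splines of class $C^1$. Let $x_1\le\dots\le x_m$ be sites, each occurring at most twice, with $x_i$ interior to the support of $Q_i$. Then no nontrivial combination of the $Q_i$ vanishes at all sites, a double site imposing a double zero.
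- **(F3)** There is $\kappa_d$ such that $\max_j|a_j|\le\kappa_d\|\sum a_jN_j\|_\infty$ for all knots. One can take $\kappa_2=3$.
- **(F4)** Every TN matrix is a limit of matrices with all minors positive (Whitney). If all minors on consecutive rows and columns are positive, all minors are positive (Fekete). The inverse of a nonsingular TN matrix has entries of weak sign $(-1)^{i+j}$.

### 2.3 Faces and Lipschitz constants

For $y\in K$, the span of the smallest face containing $y$ is

$$F_y=\{v: y\pm\varepsilon v\in K\text{ for some }\varepsilon>0\}.$$

For $K=\mathcal S^\uparrow$, it consists of the $v\in\mathcal S$ such that $|v'|$ is at most a constant multiple of $y'$.

**Lemma 1.** *We have $\mathrm{Lip}_p(K)\ge\sup_{y\in K}\|P_{F_y}\|_p$, with equality if $K$ is polyhedral.*

The polyhedral case is the reduction used by Lebair and Shen.

## 3 Stability on Equispaced Knots

**Proposition 1.** *Let the $n$ cells have equal length and let $1\le p\le\infty$.*

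1. *If $r=0$, or $r=1$ and $d$ is even, then $\mathrm{Lip}_p(\mathcal S^\uparrow)\le C$.*
2. *Otherwise, $c\,n^{|1/2-1/p|}\le\mathrm{Lip}_p(\mathcal S^\uparrow)\le C\,n^{|1/2-1/p|}$.*

The upper bound in part 2 holds for every closed convex set of splines. The two cases differ in whether the zeros of a nonnegative derivative can tie distant cells together.

### 3.1 Faces that can be cut

Let $K_N$ be the polyhedral cone of splines whose derivative is nonnegative at $N+1$ equispaced *grid points* of each closed cell, using one-sided values at the endpoints. As $N$ runs through the powers of two, $K_N$ decreases to $\mathcal S^\uparrow$. The *window* $I^*$ of a cell $I$ is the union of $I$ and its neighbours.

**Definition 1.** Let $F\subset\mathcal S$ be a subspace containing the constants. A cell is *active* if some element of $F$ is nonconstant on it. We say that $F$ *can be cut* with constant $\Lambda$ if, for every active $I$ and every $g\in F$, there is $g^+\in F$ such that

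$$g^+=0\text{ left of }I^*,\qquad g^+=g\text{ right of }I^*,\qquad \sup_{I^*}|g^+|\le\Lambda\sup_{I^*}|g|.$$

**Lemma 2.** *In case 1 of Proposition 1, for $N\ge N_0(d)$ and $y\in K_N$, the space $F_y$ can be cut with a constant depending only on $d$.*

**Lemma 3.** *If $F$ can be cut with constant $\Lambda$, then $\|P_F\|_1$ is bounded in terms of $d$ and $\Lambda$.*

Parity enters Lemma 2 through the mechanism of the Markov–Lukács theorem. A nonnegative polynomial of odd degree on a cell splits into two nonnegative parts, each vanishing at one endpoint. Lemma 3 adapts the energy decay arguments of Douglas et al. (1975) and Demko (1977) to spaces with long flat stretches.

### 3.2 Rigid faces

**Lemma 4.** *In case 2 of Proposition 1, let $n\ge n_0(d)$ and $\theta\in(0,1)$. There are $y_\nu\in\mathcal S^\uparrow$ with $F_{y_\nu}=\mathrm{Sp}\{1,y_\nu\}$ that converge to a spline $y$ satisfying*

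$$y(0)=0,\qquad y=\theta\text{ on }[(d+1)/n,\,1/3],\qquad y=1\text{ on }[2/3,\,1].$$

The limit has one step in the extreme left tail and one near the centre. On the face of $y_\nu$, neither step can change unless the other changes in proportion. A perturbation in the bulk of the distribution is thereby transmitted to the tail and magnified. The construction uses the classical description of extreme nonnegative functions by double zeros (Karlin and Studden, 1966).

## 4 Stability on Arbitrary Knots

Quantile functions are often steep near $0$ and $1$, which makes strongly graded knots natural.

### 4.1 Monotone coefficients

**Proposition 2.** *For all $d$, $r$, $p$ and every partition,*

$$\mathrm{Lip}_p(\mathcal B^\uparrow)\le\Gamma_d^{\,|1-2/p|},\qquad \Gamma_d=\kappa_d\,4^d(d+1)^{d+1}.$$

The largest face of $\mathcal B^\uparrow$ spans $\mathcal S$, and for that face boundedness is Shadrin's theorem. The issue is to handle every pattern of tied coefficients. We follow the scheme of de Boor and Shadrin, which calls for a bounded function with alternating moments. The next two lemmas supply one on each face.

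For $1\le j<J$, let $M_j$ be the B-spline with knots $t_{j+1},\dots,t_{j+d+1}$ and integral one. Then

$$\Big(\sum_ja_jN_j\Big)'=\sum_j(a_{j+1}-a_j)M_j.\tag{2}$$

**Lemma 5.** *The list $N_1,M_1,N_2,\dots,M_{J-1},N_J$ is TN.*

For a list $u=(u_1,\dots,u_m)$ of bounded functions, put $D_u(x)=\det[u_j(x_i)]$. Let $Z(u)$ be the integral of $D_u$ over $0<x_1<\dots<x_m<1$, with $Z(\emptyset)=1$. Integrals of this kind go back to de Bruijn (1955).

**Lemma 6.** *Let $u$ be TN and linearly independent in $L_2$. Then $Z(u)>0$, and*

$$\phi_u(s)=\frac1{Z(u)}\int_{x_1<\dots<x_m}D_u(x)\prod_i\operatorname{sgn}(x_i-s)\,dx$$

*is absolutely continuous and satisfies, for every bounded $v$,*

$$|\phi_u|\le1,\qquad \langle\phi_u,v\rangle=\frac{Z(v,u_1,\dots,u_m)}{Z(u)},\qquad \phi_u'=\frac2{Z(u)}\sum_j(-1)^jZ(u\setminus u_j)\,u_j .$$

**Corollary 1.** *For every quantile function $F^-\in L_p$ and every $f\in L_\infty$, such as the prediction of a linear model,*

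$$\|\Pi_{\mathcal B^\uparrow}f-F^-\|_p\le\Gamma_d\|f-F^-\|_p+(1+\Gamma_d)\inf_{s\in\mathcal B^\uparrow}\|s-F^-\|_p .$$

In particular, the quadratic program of Pegoraro and Beraha returns a near-best spline approximation in all the metrics $W_p$ at once, on any knots.

### 4.2 The role of degree two

**Proposition 3.** *Let $p\in\{1,\infty\}$. The supremum of $\mathrm{Lip}_p(\mathcal S^\uparrow)$ over all partitions is finite if and only if $d\le2$. In that case the bound of Proposition 2 holds for every $p$.*

**Remark 1.** Continuous cubics are stable on equal cells. Nevertheless, the proof shows that the supremum of their $L_\infty$ Lipschitz constant over partitions with $n$ cells is at least $(11/10)^{n-1}$.

## 5 Discussion

Degree two was chosen for computational convenience, but it is also the last degree at which projecting onto all monotone splines is stable regardless of the knots. When more smoothness is wanted, constraining the coefficients preserves stability. The cost is a smaller cone, and hence a possibly larger approximation term in Corollary 1.

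Our lower bounds concern the worst case over inputs that need not be monotone, as regression outputs need not be. We do not determine whether they persist when both inputs are quantile functions. For the two intermediate rows of the table, we do not identify the range of $p$ for which a knot-independent bound holds. The constants have not been optimized.

## Appendix A. Proofs

### Proof of Lemma 1

We prove the inequality by induction on the dimension of $K$. If $y$ is in the relative interior, then $\Pi_K(y+\eta f)=y+\eta P_{F_y}f$ for small $\eta$, and the claim follows.

Otherwise, choose a nonzero $\ell\in\mathrm{Sp}(K)$ with $\langle\ell,\cdot\rangle\ge0$ on $K$ and $\langle\ell,y\rangle=0$. The cone $K_0=K\cap\ell^\perp$ has smaller dimension and the same $F_y$. The point $y_\tau=\Pi_K(f-\tau\ell)$ minimizes $\|f-v\|_2^2+2\tau\langle\ell,v\rangle$ over $K$. Comparison with $\Pi_{K_0}f$ gives

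$$\|f-y_\tau\|_2^2+2\tau\langle\ell,y_\tau\rangle\le\|f-\Pi_{K_0}f\|_2^2 .$$

Hence $y_\tau\to\Pi_{K_0}f$ as $\tau\to\infty$. Applying this to two inputs yields $\mathrm{Lip}_p(K)\ge\mathrm{Lip}_p(K_0)$, which completes the induction.

Now let $K$ be polyhedral. If $y=\Pi_Kf$, then $y\in F_y$ and $f-y\perp F_y$, so $y=P_{F_y}f$. Along a segment from $g$ to $f$, the map $\Pi_K$ is thus a continuous selection from finitely many affine maps, and so is piecewise affine. Therefore $\Pi_Kf-\Pi_Kg$ is a convex combination of the functions $P_{F_y}(f-g)$. ∎

### Proof of Lemma 2

Rescale the cells to unit length and put $e=d-1$. By Markov's inequality and equivalence of norms, for $N\ge N_0(d)$ every polynomial $q$ of degree at most $e$ that is nonnegative on the grid of a cell $I$ satisfies

$$\int_Iq\ge c\sup_I|q|.\tag{3}$$

Let $A$ be the set of grid zeros of $y'$, recorded cell by cell. Then $F_y=\{g\in\mathcal S:g'=0\text{ on }A\}$. Let $V=\{g':g\in F_y\}$. Fix an active cell, say $I=[0,1]$, and note that $y'\not\equiv0$ on it. Let $g\in F_y$ and $v=g'$. We construct:

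- (a) $v^+\in V$, equal to $0$ left of $I$ and to $v$ right of $I$, with $\sup_I|v^+|\le C\sup_I|v|$;
- (b) $b\in V$, supported in $I^*$, with $\int b=1$ and $\|b\|_\infty\le C$.

Given these, let $\gamma=g(1)-\int_Iv^+$, and let $g^+$ be the primitive of $v^++\gamma b$ that vanishes at the left end of the domain. By Markov's inequality, $g^+$ meets the requirements of Definition 1.

If $r=0$, take $v^+=0$ on $I$ and let $b$ be the normalization of $y'\mathbf 1_I$. The bound on $b$ follows from (3).

Suppose $r=1$ and $e$ is odd. A nonzero polynomial of degree at most $e$ with $e$ distinct zeros in $(0,1)$ has opposite signs at $0$ and $1$. Hence:

(P) *If such a polynomial is nonnegative on the grid and has $e$ grid zeros, one of them is an endpoint.*

For (a), we need a polynomial $q$ of degree at most $e$, vanishing on $A\cap I$, with $q(0)=0$ and $q(1)=v(1)$. If $1\in A$, take $q=0$. If $0\in A$, take $q=v$. Otherwise $|A\cap I|\le e-1$ by (P). Write $v=\pi w$ on $I$, where $\pi$ is the monic polynomial with zero set $A\cap I$, and take $q(x)=w(1)\,x\,\pi(x)$. In bounded degree, compactness gives $\sup_I|\pi|\,\sup_I|w|\le C\sup_I|\pi w|$, which is the required bound.

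For (b), the polynomials nonnegative on the grid of a cell form a pointed polyhedral cone of dimension $e+1$. Each extreme ray has $e$ grid zeros, so by (P) it vanishes at an endpoint. On each cell we can therefore write $y'=y'_L+y'_R$. Here both terms are nonnegative on the grid, $y'_L$ vanishes at the right endpoint, and $y'_R$ vanishes at the left one. Both terms vanish on $A$.

Take $y'_R$ on the left neighbour of $I$, $y'$ on $I$, $y'_L$ on the right neighbour, and zero elsewhere. This function is continuous, so it belongs to $V$. By (3), its normalization satisfies (b). ∎

### Proof of Lemma 3

Rescale the cells to unit length, and allow constants to depend on $\Lambda$. It suffices to bound $\|g\|_1$ for $g=P_Ff$, where $f$ is supported in one cell $I_0$ and $\|f\|_1=1$. On each cell the sup norm and the $L_2$ norm of a spline are comparable. Hence $\|g\|_2^2=\langle f,g\rangle\le C\|g\|_2$, and $\|g\|_2\le C$.

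List the active cells to the right of $I_0$ as $I_1,I_2,\dots$. Let $E_i$ be the integral of $g^2$ over $I_i^*$ and everything to its right. For $i\ge2$, cutting $g$ at $I_i$ gives $\langle g,g^+\rangle=\langle f,g^+\rangle=0$. Consequently

$$\int_{\text{right of }I_i^*}g^2\le C\int_{I_i^*}g^2,\qquad\text{so}\qquad E_{i+3}\le\frac C{1+C}E_i .$$

The same argument with $g-g^+$ applies on the left. Summing the geometric series gives

$$\sum_{I\text{ active}}\int_{I^*}|g|\le C.\tag{4}$$

Let $R$ be a maximal run of inactive cells, and let $W$ be the union of the windows of the adjacent active cells. Cut the constant function $1$ at the cell preceding $R$ and at the cell following it, and subtract. If the first cell is missing use $1$ instead, and if the second is missing use $0$. We obtain $B\in F$ with $|B|\le C$, equal to $1$ on $R\setminus W$ and to $0$ outside $R\cup W$. Since $g$ is constant on $R$ and $\langle g,B\rangle=\langle f,B\rangle$,

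$$\int_{R\setminus W}|g|\le C\int_W|g|+C\int_{R\cup W}|f| .$$

The sets $R\cup W$ have bounded overlap. Summing over $R$ and using (4) gives $\|g\|_1\le C$. ∎

### Proof of Lemma 4

**Case $r=1$, $d$ odd.** Choose positive numbers $s_0,\dots,s_n$. On the $i$-th cell, in its local coordinate $x\in[0,1]$, put

$$u(x)=(2x-1)^{d-3}\big(s_{i-1}(1-x)-s_ix\big)^2 .$$

This function is nonnegative and continuous. It has $d-1$ zeros in each cell, counted with multiplicity. If $|v'|$ is bounded by a multiple of $u$, then $v'$ is proportional to $u$ on each cell. Since $u>0$ at the knots, continuity forces a single factor.

The primitive $y$ of $u$ therefore has $F_y=\mathrm{Sp}\{1,y\}$. Send all the $s_i$ to zero except $s_0$ and $s_{\lfloor n/2\rfloor}$, and choose these two so that the limiting steps have heights $\theta$ and $1-\theta$.

**Case $r\ge2$.** The derivatives are $C^1$ splines of degree $e=d-1$. Their interior knots $\tau_i$ have multiplicity $d-r\le e-1$, so $\tau_i<\tau_{i+e-1}$. Let $Q_i$ be their B-splines, with support $[\tau_i,\tau_{i+e+1}]$.

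Shift the indices so that $z:=\tau_{e+2}=(d+1)/n$ and $\tau_{e+2}<\tau_{e+3}$. Then $\tau_1>0$. Let $m$ be the least index with $z':=\tau_{2m+1}\ge1/3$, so that $\tau_{2m-1}<z'$. For large $n$ we have $z<z'$, $m\ge3$ and $\tau_{2m+e+2}\le2/3$.

For $1<i<m$, choose strictly increasing points

$$\xi_i\in(\tau_{2i+1},\tau_{2i+e})\cap(z,z').$$

These intervals are nonempty and have nondecreasing endpoints, so one can take the point at relative position $i/m$ in each. Set $\xi_1=z-\varepsilon_1$ and $\xi_m=z'+\varepsilon_2$, with $0\le\varepsilon_1,\varepsilon_2<1/n$.

Let $\mathcal N$ be the space of combinations of $Q_1,\dots,Q_{2m+1}$ with a double zero at every $\xi_i$. Let $j_0\in\{2m-1,2m\}$ be the last index with $\tau_{j_0}<z'$. Put $\mathcal R=\mathrm{Sp}\{Q_j:j_0<j\le2m+1\}$, whose elements are supported in $[1/3,2/3]$. We apply (F2) to initial segments of the list of sites $\xi_1,\xi_1,\dots,\xi_m,\xi_m$.

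- (i) If $\varepsilon_2>0$, match all $2m$ sites with $Q_2,\dots,Q_{2m+1}$. This gives $\dim\mathcal N=1$. If also $\varepsilon_1=0$, then $\mathcal N=\mathrm{Sp}\{Q_1\}$.
- (ii) If $\varepsilon_2=0<\varepsilon_1$, match the first $j_0$ sites with $Q_1,\dots,Q_{j_0}$. This gives $\mathcal N=\mathcal R$.
- (iii) If $\varepsilon_1=\varepsilon_2=0$, match the first $j_0-1$ sites with $Q_2,\dots,Q_{j_0}$. This gives $\mathcal N=\mathrm{Sp}\{Q_1\}+\mathcal R$.

In case (i), $\mathcal N$ is spanned by the determinant with rows

$$(Q_j(x))_j,\quad (Q_j(\xi_1))_j,\quad (Q_j'(\xi_1))_j,\quad\dots,\quad (Q_j(\xi_m))_j,\quad (Q_j'(\xi_m))_j .$$

This determinant is a nonnegative function of $x$. Indeed, replace each derivative by a difference quotient, move the first row past an even number of rows to put the sites in order, and use (F1). Let $u$ be its normalization to integral one. It depends continuously on $(\varepsilon_1,\varepsilon_2)$.

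Suppose $|v'|$ is bounded by a multiple of $u$. Then $v'$ vanishes outside the support of $u$, and to at least the same order at the ends of that support. B-splines starting at the same knot vanish there to orders that strictly increase with the index, and symmetrically at right endpoints. Together with local independence, this gives $v'\in\mathrm{Sp}\{Q_1,\dots,Q_{2m+1}\}$. Also, $v'$ has a double zero at each $\xi_i$, so $v'\in\mathcal N$. Hence the primitive $y$ of $u$ has $F_y=\mathrm{Sp}\{1,y\}$.

Finally, nonnegative splines of integral one form a compact set. On the segment $\varepsilon_1+\varepsilon_2=\varepsilon$, the mass $\int_0^zu$ equals $1$ at $\varepsilon_1=0$ by (i). It tends to $0$ as $\varepsilon_2\to0$ by (ii). So it equals $\theta$ at some point of the segment. Let $\varepsilon\to0$ and extract a convergent subsequence. By (iii), the limit has mass $\theta$ in $[0,z]$ and mass $1-\theta$ in $[1/3,2/3]$. ∎

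### Proof of Proposition 1

**Part 1.** Lemmas 1–3 and (1) give $\mathrm{Lip}_p(K_N)\le C$. The cones $K_N$ decrease to $\mathcal S^\uparrow$, so their metric projections converge pointwise and the bound passes to the limit.

**Part 2, upper bound.** Expansion in Legendre polynomials on each cell gives, for $s\in\mathcal S$ and $q\ge2$,

$$\|s\|_\infty\le(d+1)n^{1/q}\|s\|_q,\qquad \|s\|_q\le(d+1)n^{1/2-1/q}\|s\|_2.\tag{5}$$

Let $s$ be the difference of the projections of $f$ and $g$, so that $\|s\|_2^2\le\langle s,f-g\rangle$. For $p\ge2$, combine $\|s\|_2\le\|f-g\|_p$ with (5). For $p<2$, with conjugate exponent $p'$, Hölder's inequality and (5) give

$$\|s\|_p\le\|s\|_2\le(d+1)n^{1/2-1/p'}\|f-g\|_p .$$

**Part 2, lower bound.** Since $\mathrm{Lip}_p\ge1$, we may assume $n$ is large. Apply Lemma 4 with $\theta/(1-\theta)=\sqrt n$. Put $U=(y-\theta)/(1-\theta)$ and $v=U-\int U$. The nondecreasing function $U$ starts at $-\sqrt n$, equals $0$ on $[(d+1)/n,1/3]$, and equals $1$ on $[2/3,1]$. Thus

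$$\|v\|_2^2\le d+2,\qquad\|v\|_1\ge1/4,\qquad\|v\|_\infty\ge\sqrt n/2 .$$

By (5), $\|v\|_q\ge c\,n^{1/2-1/q}$ for $q=\max(p,p')$.

The projection onto $\mathrm{Sp}\{1,v\}$ is the averaging operator plus the rank-one projection onto $v$. Apply Lemma 1 to $y_\nu$ and let $\nu\to\infty$. This yields

$$\mathrm{Lip}_p(\mathcal S^\uparrow)\ge\frac{\|v\|_p\|v\|_{p'}}{\|v\|_2^2}-1\ge c\,n^{|1/2-1/p|}-1 .$$

Averaging this inequality with $\mathrm{Lip}_p\ge1$ finishes the proof. ∎

### Proof of Lemma 5

We first show that if $(\rho_i)$ is a TN list of probability densities with distribution functions $G_i$, then $(G_i-G_{i+1})$ is TN.

Fix $x_1<\dots<x_s$. The masses that the $\rho_i$ give to the $s+1$ resulting intervals form a TN matrix $H$ with row sums one. By (F4) and row normalization, we may assume that all its minors are positive. The matrix $[G_i(x_l)-G_{i+1}(x_l)]$ is obtained from $H$ by cumulating columns and differencing rows.

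Each of its minors of size $k$ on consecutive rows equals a determinant of size $k+1$ formed from $H$. That determinant uses $k+1$ consecutive rows, with the columns merged into $k+1$ consecutive groups, and so it is positive. Fekete's criterion proves the claim.

Now take simple knots on the whole line. Let $M_{j,k}$ be the B-spline with knots $t_j,\dots,t_{j+k}$ and integral one. Define $\rho^k_{2j}=M_{j,k-1}$ and $\rho^k_{2j+1}=M_{j,k}$.

Let $\lambda_j$ and $\mu_j$ be the decreasing and increasing linear Bernstein functions on $(t_j,t_{j+1})$. The list $\dots,\lambda_j,\mu_j,\lambda_{j+1},\dots$ is TN. Up to positive factors, $\rho^2$ consists of the sums of its consecutive terms, so $\rho^2$ is TN.

If $\rho^k$ is TN, so is $\bar\rho_i=(\rho^k_i+\rho^k_{i+1})/2$. By the differentiation formula for B-splines, $\rho_i^{k+1}(x)$ is a positive multiple of

$$\int_{-\infty}^x(\rho^k_i-\rho^k_{i+2})=2\int_{-\infty}^x(\bar\rho_i-\bar\rho_{i+1}).$$

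The claim shows that $\rho^{k+1}$ is TN. Take $k=d+1$ and let the knots coalesce as required. ∎

### Proof of Lemma 6

On the ordered simplex, $D_u$ is nonnegative and not almost everywhere zero. Hence $Z(u)>0$, and $\phi_u$ is an average of signs, so $|\phi_u|\le1$.

Expand the determinant of $(v,u_1,\dots,u_m)$ along the column of $v$. The term in which the argument $s$ of $v$ has $i$ points to its left carries the sign $(-1)^i$, which equals $\prod_l\operatorname{sgn}(x_l-s)$. Integration gives the formula for $\langle\phi_u,v\rangle$.

For the derivative, use the almost everywhere identity

$$\prod_i\operatorname{sgn}(x_i-s)=1+2\sum_i(-1)^i\mathbf 1\{x_i<s\}.$$

In the $i$-th term, move $t=x_i$ to the first row, and let $x'$ denote the remaining ordered points. Summing over $i$ gives

$$\phi_u(s)=1-\frac2{Z(u)}\int_0^s\int D_u(t,x')\,dx'\,dt .$$

Expansion along the first row gives the stated derivative. ∎

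### Proof of Proposition 2

By Lemma 1 and (1), it suffices to prove $\|P_F\|_\infty\le\Gamma_d$ for

$$F=\Big\{\sum a_jN_j:\ a_{j+1}=a_j\text{ for }j\notin S\Big\},\qquad S\subseteq\{1,\dots,J-1\}.$$

The case $S=\emptyset$ is trivial. Let $u=(M_i)_{i\in S}$ and $\phi=\phi_u$. By (2) and Lemma 6, $\phi\in F$ and $|\phi|\le1$.

Fix $j$ and let $l(j)=\#\{i\in S:i<j\}$. Insert $N_j$ into $u$ after its first $l(j)$ terms, obtaining a list $u^+$. This list is TN by Lemma 5. It is linearly independent because $N_j$ has degree $d$ and the $M_i$ have lower degree. Therefore

$$z_j:=(-1)^{l(j)}\langle\phi,N_j\rangle=Z(u^+)/Z(u)>0 .$$

Applying Lemma 6 to $u^+$, we find that $|\phi_{u^+}|\le1$ and

$$\phi_{u^+}'=\pm\frac2{z_j}N_j+(\text{a spline of degree at most }d-1).$$

Let $h=t_{j+d+1}-t_j$, so that $\int N_j=h/(d+1)$. On a cell $(t_{j+i},t_{j+i+1})$ of its support, the leading coefficient of $N_j$ has sign $(-1)^i$ and modulus at least $h^{-d}$. This follows by induction from the differentiation formula, whose two terms contribute with the same sign.

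The longest such cell has length at least $h/(d+1)$. On that cell, $\phi_{u^+}$ is a polynomial of degree $d+1$ bounded by one. Chebyshev's bound on its leading coefficient gives

$$\frac{2h^{-d}}{(d+1)z_j}\le2^{2d+1}\Big(\frac{d+1}h\Big)^{d+1}.$$

Equivalently,

$$z_j\ge\delta\int N_j,\qquad\delta=4^{-d}(d+1)^{-d-1}.\tag{6}$$

The functions $B_l=\sum_{l(j)=l}N_j$ form a basis of $F$. They are nonnegative, sum to one, and are TN. By the Cauchy–Binet formula, the matrix $T_{lm}=\langle B_l,B_m\rangle/\int B_l$ is TN, and it is nonsingular.

Write $\phi=\sum b_lB_l$. Then $|b_l|\le\kappa_d$ by (F3), and $(-1)^l(Tb)_l\ge\delta$ by (6). The sign pattern in (F4) gives

$$\kappa_d\ge|b_l|=\sum_m|(T^{-1})_{lm}|\,|(Tb)_m|\ge\delta\sum_m|(T^{-1})_{lm}| .$$

The coefficients $a$ of $P_Ff$ solve $(Ta)_l=\langle f,B_l\rangle/\int B_l$, and the right side is at most $\|f\|_\infty$ in modulus. Hence $\|P_Ff\|_\infty\le\max_l|a_l|\le(\kappa_d/\delta)\|f\|_\infty$. ∎

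### Proof of Corollary 1

Every $s\in\mathcal B^\uparrow$ is fixed by the projection, so $\|\Pi_{\mathcal B^\uparrow}f-s\|_p\le\Gamma_d\|f-s\|_p$. Apply the triangle inequality twice. ∎

### Proof of Proposition 3

For $d\le2$ the two cones coincide, and Proposition 2 applies. In view of Proposition 1, only two cases remain: $r=0$ with $d\ge3$, and $r=1$ with $d\ge4$ even. By Lemma 1 and (1), it suffices to find faces with $\|P_{F_y}\|_\infty$ arbitrarily large.

Put $m=d-2\ge1$ and

$$\psi(x)=x^m\Big[x^2-mx(1-x)+\tbinom{m+1}2(1-x)^2\Big].$$

Then $\psi(0)=0$, $\psi(1)=1$, and

$$\psi'(x)=\tfrac{m+1}2\,x^{m-1}\big((m+2)x-m\big)^2 .$$

So $\psi'$ is nonnegative and has $d-1$ zeros in $[0,1]$, counted with multiplicity. Beta integrals give

$$\int_0^1\psi=\frac1{d+1},\qquad \int_0^1\psi^2=\frac1{2d+1}\left(1-\frac{2m+3m^3/(4m+2)}{(m+2)(2m+3)}\right).$$

Since $2m(2m+6)>(m+2)(2m+3)$, the fraction inside the parentheses exceeds $1/(2d+2)$. Therefore

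$$\sigma:=\int\psi^2\Big/\int\psi<\tfrac12,\qquad \rho:=\frac{1-\sigma}\sigma>1 .$$

For $d=3$ these values are $\sigma=10/21$ and $\rho=11/10$.

**Case $r=0$.** Take cells $I_1,\dots,I_n$ with $|I_{i+1}|=\eta|I_i|$. Let $y'$ be a rescaled copy of $\psi'$ on each cell. By the count of zeros, $F=F_y$ has the basis $B_0,\dots,B_n$, where $B_i$ equals $\psi$ on $I_i$ and $1-\psi$ on $I_{i+1}$, in local coordinates, and vanishes elsewhere.

Let $T_{ij}=\langle B_i,B_j\rangle/\int B_i$. As $\eta\to0$, for $i\ge1$,

$$T_{i,i-1}\to1-\sigma,\qquad T_{ii}\to\sigma,\qquad T_{i,i+1}\to0 .$$

The limit matrix is invertible. Its leading $2\times2$ block is a row scaling of the Gram matrix of $1-\psi$ and $\psi$, and the remainder is triangular with diagonal $\sigma$.

Set $g=\sum_i(-\rho)^iB_i$ and $f=g\mathbf 1_{I_1}$, so that $\|f\|_\infty\le\rho$. Then $\langle g-f,B_i\rangle/\int B_i\to0$ for every $i$. For $i\le1$ this follows from the supports, and for $i\ge2$ from $1-\sigma-\sigma\rho=0$. The coefficients of $P_Ff$ thus converge to those of $g$, and

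$$\liminf_{\eta\to0}\|P_F\|_\infty\ge\rho^{\,n-1}.$$

**Case $r=1$, $d\ge4$ even.** Fix one of the preceding partitions. Split each $I_i$ into a main cell followed by a short cell of relative length $\zeta$. On the main cell, let $y'$ be a rescaled copy of $\psi'$. On the short cell, let it be the multiple of $(1-x)^{d-1}$, in the local coordinate, that makes $y'$ continuous at the junction. Since $\psi'(0)=0$, the derivative $y'$ is continuous everywhere.

The count of zeros and continuity at the junctions show that $F_y$ is spanned by $1$ and the primitives of $y'\mathbf 1_{I_i}$. As $\zeta\to0$, these functions converge boundedly to a basis of the space $F$ of the previous case. Hence $P_{F_y}f\to P_Ff$ in $L_2$ for every bounded $f$, and $\liminf_{\zeta\to0}\|P_{F_y}\|_\infty\ge\|P_F\|_\infty$. Since $n$ is arbitrary, the proof is complete. ∎
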